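# Distribution-Preserving Attacks on Any Finite-Precision Reward Network under Isotropic Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who sees the logged data can hijack an offline bandit by perturbing the weights of its reward model. The known guarantees concern UCB, linear or linearized rewards, and a dimension that grows linearly with the horizon. We prove a theorem for general networks, algorithms and log sizes. Suppose that the inputs are rotation invariant in $d$ directions known to the attacker, and that the reward model is a dense layer followed by an arbitrary function with $B$-bit output. Take any event on the logged scores that has probability $p$ given the rotation-invariant part of the data. If $B^2+\log(2/p)\le cd$, then with probability $0.99$ the event can be forced by a first-layer perturbation of relative size $O(\sqrt{\log(2/p)/d})$. The perturbation leaves the score distribution of every arm exactly unchanged, and it can be found by black-box queries in time polynomial in the size of the log and $1/p$. The size bound and the range of $p$ are optimal up to constants in the worst case. In particular, when the noise can make a target arm look best, one attack of size $O(\sqrt{\log T/d})$ hijacks every logarithmic-regret algorithm, for horizons $T$ up to exponential in $d$.

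## 1 Introduction

Bandit algorithms are used to select among generative models. Each model is an arm, a public reward network scores its outputs, and the algorithm is often replayed on a fixed log. Hosseini, Najafi and Soleymani Baghshah (2026) observed that whoever publishes the network can tune its weights to that log. For $K$ arms, a linear reward and $d\ge KT$, they bound the cost of prescribing the trajectory of UCB by $\widetilde O(\sqrt{T^3/(Kd)})$. They treat wide networks by linearization and propose shuffling as a partial defense.

Their analysis leaves an evaluator several hopes. A network far from linear might resist, and so might a different algorithm. A log with more samples than the network has parameters might leave the attacker too little freedom. Finally, a poisoned model might be exposed by its scores on fresh data.

We show that each of these hopes fails when the data contain many isotropic directions to which the score responds. Our results assume such directions and scores of $O(\sqrt d)$ bits. The contributions are as follows.

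**Forcing rare events.** An outcome of conditional probability $p\ge e^{-cd}$ can be forced by rotating the first layer by $O(\sqrt{\log(2/p)/d})$ (Theorem 3.2). There is no condition on depth, width, smoothness or the number of samples. The attack takes time polynomial in the size of the log and $1/p$.

**Counterfeiting the log.** The poisoned scores can imitate, in total variation, any alternative law that keeps the invariant part of the data and has Rényi divergence $D\le cd$ from the truth. The cost is $O(\sqrt{(1+D)/d})$ (Theorem 3.3).

**Bandits and defenses.** For a target that the noise can promote, dimension of order $B^2+\log T$ suffices against all logarithmic-regret algorithms at once (Corollary 4.1). We also bound the cost of defeating every defense that uses only logged scores, including secret shuffling (Corollary 4.2).

**Optimality.** The size bound and the range of $p$ cannot be improved in general, and some limit on precision is necessary (Proposition 3.4).

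## 2 Problem Definition and Notation

There are $K$ arms with input laws $P_1,\dots,P_K$. The log holds $N$ independent samples $X_1,\dots,X_N$, each drawn from the law of its arm. The $k$-th pull of an arm returns the score of its $k$-th sample. The letters $c,C$ denote positive universal constants, which may differ between statements. Throughout, $\gamma\in(0,1/2]$ is a failure probability, and we make two assumptions.

1. **Isotropic directions.** In some orthonormal coordinates $X=(s,z)\in\mathbb R^{d_0}\times\mathbb R^d$, and under each $P_i$ the pair $(s,Oz)$ has the law of $(s,z)$ for all $O\in SO(d)$.
2. **Finite precision.** The reward is $r(s,z)=F(W_ss+W_zz)$. Here $F$ is any Borel function into a set $\mathcal Y$ with $|\mathcal Y|\le2^B$ and $B\ge1$.

Nothing is assumed about $s$. If $P_i=\mathcal N(\mu_i,I)$, let $s$ be the projection onto the span of the means. Then $d$ is at least the input dimension minus $K$. The function $F$ contains the biases and all later layers.

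Write $z=\|z\|U$ and $\xi=(s,\|z\|)$. The direction $U$ is uniform on the unit sphere $\mathbb S$ and independent of $\xi$. Let $\Xi=(\xi_1,\dots,\xi_N)$, and let $\mathbb P_\Xi$ denote probability given $\Xi$.

**The problem.** The attacker knows the log and the splitting $(s,z)$, and replaces $W_z$ by $W_zO$. The *table* of logged scores becomes
$$R(O)=\big(f_j(OU_j)\big)_{j\le N},\qquad f_j(u)=r(s_j,\|z_j\|u).$$
The honest table is $R(I)$. We call $\|O-I\|_F$ the *size* of the attack, since the parameter vector changes by
$$\|\delta\|_2=\|W_z(O-I)\|_F\le\|W_z\|_{\rm op}\|O-I\|_F .$$
By the first assumption, a fresh sample from any arm has exactly the same score distribution before and after the attack. We ask how much control over $R(O)$ a small attack gives.

## 3 Method

We consider two goals.

**Forcing attack.** Given $A\subseteq\mathcal Y^N$, achieve $R(O)\in A$. For example, $A$ may consist of the tables on which an algorithm follows a given trajectory or selects a given arm.

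**Counterfeiting attack.** Given a law $Q$, make $R(O)$ look like a sample from $Q$. This requires no knowledge of the evaluator's algorithm.

Neither goal can be reached by choosing a table and interpolating it, because $N$ may be far larger than the dimension of $SO(d)$.

### 3.1 Optimization

The constraint $R(O)\in A$ has no convex or differentiable structure, so we move the search to a Gaussian space. Let $m=\lfloor d/2\rfloor$. For a full-rank $G\in\mathbb R^{d\times m}$, let $\Pi(G)$ project onto its column space, and define the reflection $J(G)=I-2\Pi(G)$. Let $\pi$ be the law of $J(G)$ when $G$ is standard Gaussian. The forcing attack has three steps.

1. Draw a standard Gaussian $G_0$.
2. Let $\mathcal G$ be the set of full-rank $G$ with $R(J(G)J(G_0))\in A$. Testing membership takes $N$ queries to the honest model and one test for $A$.
3. Find $G_1\in\mathcal G$ near $G_0$ by the algorithm of Beigi et al. (2025), and return $O=J(G_1)J(G_0)$.

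The last step works if $\mathcal G$ is not too small. The main difficulty is to prove this for a typical fixed log.

### 3.2 Theoretical Guarantees

In the next two theorems, fix $\Xi$ and a set $A$ with $\mathbb P_\Xi(R(I)\in A)\ge p>0$. Put $L=\log(1/(p\gamma))$.

**Theorem 3.1 (Feasibility).** *If $B^2+L\le cd$, then with $\mathbb P_\Xi$-probability at least $1-4\gamma$,*
$$\pi\{J:R(J)\in A\}\ge\gamma^3p^2/320 .$$

Thus, when searching for a rare outcome, reflecting one log repeatedly is polynomially as good as drawing new logs. This holds even though all $N$ samples share each reflection.

**Theorem 3.2 (Attack norm).** *Suppose $B^2+L\le cd$.*

*(a) With $\mathbb P_\Xi$-probability at least $1-\gamma$, some $O\in SO(d)$ satisfies*
$$R(O)\in A\qquad\text{and}\qquad\|O-I\|_F\le C\sqrt{L/d}.$$

*(b) With probability at least $1-\gamma$, the procedure of Section 3.1 finds an $O$ with $R(O)\in A$ and size at most $C\gamma^{-1}\sqrt{L/d}$. It uses $\mathrm{poly}(N,d,1/p,1/\gamma)$ real-number operations, queries to $r$ and membership tests for $A$.*

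For a real-valued score in $[0,1]$, apply the theorem to its rounding to $B$ bits. The poisoned table is then within $2^{-B}$ of a point of $A$ in every entry, and $B$ may be of order $\sqrt d$.

**Theorem 3.3 (Counterfeiting).** *Let $P$ be the law of $(\Xi,R(I))$. Let $Q\ll P$ have the same $\Xi$-marginal, and put $D=\log\mathbb E_Q[dQ/dP]$. If $B^2+D+\log(1/\gamma)\le cd$, there is a randomized attack of size at most $C\sqrt{(D+\log(1/\gamma))/d}$ for which the law of $(\Xi,R(O))$ is within total variation $\gamma$ of $Q$.*

No running time is claimed for Theorem 3.3.

**Proposition 3.4 (Limits).** *Let $z\sim\mathcal N(0,I_d)$, with no component $s$.*

*(a) For each $p\le1/4$ there are a one-bit model and an event of probability $p$ such that, with probability at least $3/8$, every forcing attack has size at least $c\sqrt{\log(1/p)/d}$.*

*(b) For a one-bit model, some event of probability $2^{-4d}$ can be forced with probability at most $e^{-d/2}$.*

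*(c) For each $\varepsilon>0$ and all large $d$, some model with $B=O_\varepsilon(d)$ has an event of probability at least $e^{-\varepsilon d}$ that can be forced only with exponentially small probability.*

The proofs are in Appendix B. For Theorem 3.1, we reveal the samples one at a time by Brownian motion and track, for every $J$, the conditional probability that $R(J)\in A$. The danger is that these martingales all fall together. However, the gradient for $J$ is built from $2^B$ vectors that depend on $J$ only through the image of the current point. The remaining randomness of $J$ scatters those gradients, so they nearly cancel on average. An inequality for $\ell_1$-valued martingales bounds the accumulated error independently of $N$.

## 4 Consequences for Offline Bandits

We address three questions. (**Q1**) Does a different bandit algorithm help? (**Q2**) Does shuffling help? (**Q3**) Does inspecting the weights help?

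Let $\mathcal Y\subset[0,1]$. Fix a target arm $i^\dagger$ and $\lambda>0$. Put $Q_{i^\dagger}=P_{i^\dagger}$, and for the other arms define
$$\frac{dQ_i}{dP_i}=\frac{e^{-\lambda r}}{\mathbb E_{P_i}[e^{-\lambda r}\mid\xi]}.$$
Call the target *$(\lambda,\Delta)$-promotable* if, under these laws, its mean score exceeds every other mean by at least $\Delta>0$. Such a pair $(\lambda,\Delta)$ exists whenever the target's mean exceeds, for each rival, the average of the lowest score that has positive probability given $\xi$.

For a concrete case, suppose that every rival leads the target by at most $\Delta$ and has $\mathbb E\operatorname{Var}(r\mid\xi)\ge\nu\ge4\Delta$. The derivative in $\lambda$ of a rival's mean is minus its tilted conditional variance, which is at most $-e^{-\lambda}\nu$ on average. Hence $\lambda=4\Delta/\nu$ works.

### 4.1 Attacking Every Logarithmic-Regret Algorithm

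Let $T\ge3$ and $\kappa\ge1$. An algorithm that sees only scores and its private coins is *$\kappa$-logarithmic* if, on i.i.d. scores in $\mathcal Y$, it pulls each arm of gap $g>0$ at most $\kappa\log T/g^2$ times in expectation. UCB qualifies with $\kappa=13$ (Auer et al., 2002).

**Corollary 4.1.** *Suppose that the target is $(\lambda,\Delta)$-promotable and that each arm has at least $T$ samples. Put*
$$n=\Big\lceil\frac{2\kappa K\log T}{\gamma\Delta^2}\Big\rceil,\qquad L=\frac{\kappa K^2\lambda^2\log T}{\gamma\Delta^2}+\log\frac1\gamma,$$
*and assume $B^2+L\le cd$.*

*(a) One randomized attack of size at most $C\sqrt{L/d}$ makes each $\kappa$-logarithmic algorithm pull the target at least $T-Kn$ times, with probability at least $1-\gamma$.*

*(b) Against a given deterministic algorithm of this kind, an attack of size at most $C\gamma^{-1}\sqrt{L/d}$ achieves this with probability at least $1-2\gamma$. It is found with $\mathrm{poly}(N,d,e^L)$ operations, queries and runs of the algorithm.*

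For fixed $K,\kappa,\lambda/\Delta$ and $\gamma$, the size is $O(\sqrt{\log T/d})$ and $e^L$ is polynomial in $T$. A suboptimal target gives linear regret even when regret is measured by the poisoned model itself, since the arm means have not changed.

### 4.2 Defenses That Use Only the Logged Scores

**Corollary 4.2.** *Suppose that each arm has $n$ samples, and put $L=Kn\lambda^2+\log(1/\gamma)$. If $B^2+L\le cd$, an attack of size at most $C\sqrt{L/d}$ makes the whole table $\gamma$-close in total variation to an honest table from $Q_1,\dots,Q_K$.*

Any procedure that reliably finds the best arm from such a table will therefore select a promotable target. This includes secret shuffling, trimming and resampling. In the concrete case above, for fixed $K,\nu,\gamma$, the size is $O(\sqrt{(1+n\Delta^2)/d})$.

### 4.3 Inspecting the Weights

**Proposition 4.3.** *Suppose that the honest model is random and independent of the log, and that its law is invariant under $W_z\mapsto W_zH$ for $H\in SO(d)$. Then each attack above can be carried out, with the same guarantees, so that the released model has exactly the law of the honest model.*

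These statements do not cover an auditor who compares logged scores with fresh ones, or who examines the weights together with the logged inputs.

## 5 Conclusion

Under isotropic noise and finite precision, a reward model tuned to a known log can turn exponentially rare outcomes into likely ones while keeping its score distributions intact. No choice of the layers after the first prevents this.

The results have three limits. They require exact rotation invariance, so they cover isotropic Gaussian arms but not general product measures. They say nothing when the score ignores $z$, as a linear score does when its weight vector lies in the span of the Gaussian means. Finally, precision between order $\sqrt d$ and order $d$ remains open. We have not optimized constants or run experiments.

## References

- Artstein (1983). Distributions of random sets and random selections. *Israel J. Math.*
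- Auer, Cesa-Bianchi, Fischer (2002). Finite-time analysis of the multiarmed bandit problem. *Machine Learning.*
- Ball, Carlen, Lieb (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*
- Beigi, Etesami, Mahmoody, Najafi (2025). New algorithmic directions in optimal transport and applications for product spaces. ISAAC; arXiv:2509.21502.
- Bogdanov, Rosen, Vafa (2026). Statistically undetectable backdoors in deep neural networks. arXiv:2607.09532.
- Chou, Huynh, Koenecke, Chin (2026). Adversarial multiplicity. arXiv:2611.07378.
- Davidson, Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces.*
- Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA.*
- Hosseini, Najafi, Soleymani Baghshah (2026). Efficient adversarial attacks on high-dimensional offline bandits. ICLR; arXiv:2602.01658.
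- Jun, Li, Ma, Zhu (2018). Adversarial attacks on stochastic bandits. arXiv:1810.12188.
- Kazamaki (1994). *Continuous Exponential Martingales and BMO.* Springer.
- Klartag, Regev (2011). Quantum one-way communication can be exponentially stronger than classical communication. STOC; arXiv:1009.3640.
- Liu, Shroff (2019). Data poisoning attacks on stochastic bandits. arXiv:1905.06494.
- Luck et al. (2026). Certified in theory, broken in practice. arXiv:2607.21839.
- Lykouris, Mirrokni, Paes Leme (2018). Stochastic bandits robust to adversarial corruptions. arXiv:1803.09353.
- Mahloujifar, Diochnos, Mahmoody (2019). The curse of concentration in robust learning. AAAI.
- Neeman (2014). A multidimensional version of noise stability. *Electron. Commun. Probab.*
- Neveu (1976). Sur l'espérance conditionnelle par rapport à un mouvement brownien. *Ann. IHP B.*
- Zeng et al. (2026). Beyond reward suppression. arXiv:2610.10000.
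- Zuo (2024). Near optimal adversarial attacks on stochastic bandits and defenses with smoothed responses. AISTATS; arXiv:2008.09312.

## Appendix A: Related Work

The threat model is due to Hosseini et al. (2026). Their norm bound concerns a whole prescribed trajectory under product measures, so it and our results are not special cases of each other. Other bandit attacks edit rewards individually (Jun et al., 2018; Liu and Shroff, 2019; Zuo, 2024) or inject samples (Zeng et al., 2026). Making the first $O(\log T)$ rewards imitate another instance is a known idea (Lykouris et al., 2018). Here one small change to a shared network produces the imitation. Outside bandits, Chou et al. (2026) edit predictions under a rank condition that needs at least as many editable parameters as distinct scored points. Luck et al. (2026) forge training data to pass an audit on a known dataset. Bogdanov et al. (2026) plant statistically undetectable collisions in networks with a Gaussian first layer.

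The closest geometric result is that of Klartag and Regev (2011), who show that a random half-dimensional subspace of $\mathbb R^n$ accurately samples spherical sets of measure $e^{-cn^{1/3}}$. For linear scores on Gaussian data, the tables produced by different weights are jointly Gaussian, so inequalities such as Neeman's (2014) also apply. An arbitrary $F$ offers neither structure. Our Brownian interpolation follows the method of Neveu (1976) and Eldan (2013). Deriving attacks from concentration follows Mahloujifar et al. (2019), and the algorithmic step is due to Beigi et al. (2025). Lemma B.2 is a form of the uniform convexity of $\ell_\alpha$ for $\alpha$ near one (Ball et al., 1994). The selection argument for Theorem 3.3 is that of Artstein (1983).

## Appendix B: Proofs

We use the following known results. In (F2) and (F3), $\mathcal G\subset\mathbb R^k$ has standard Gaussian measure at least $\beta\in(0,1/2]$, and $x\sim\mathcal N(0,I_k)$.

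- **(F1)** (Lévy.) If $u$ is uniform on the unit sphere of $\mathbb R^k$ and $\psi$ is 1-Lipschitz, then $\mathbb P(|\psi(u)-\mathbb E\psi(u)|>t)\le2e^{-ckt^2}$.
- **(F2)** (Gaussian isoperimetry.) With probability at least $1-\gamma$, some $y\in\mathcal G$ has $\|x-y\|\le C\sqrt{\log(1/(\beta\gamma))}$.
- **(F3)** (Beigi et al., 2025, Theorem 36 and Corollary 38.) Given $x$ and a membership oracle, a randomized algorithm finds, with probability at least $1-\gamma$, a point $y\in\mathcal G$ with $\|x-y\|\le C\gamma^{-1}\sqrt{\log(1/\beta)}$. After truncating its expected running time by Markov's inequality, it takes time $\mathrm{poly}(k,1/\beta,1/\gamma)$.
- **(F4)** (Davidson and Szarek, 2001.) A standard Gaussian $d\times m$ matrix with $m\le d$ has least singular value at least $\sqrt d-\sqrt m-t$ with probability at least $1-e^{-t^2/2}$.
- **(F5)** (Khasminskii's lemma; see Kazamaki, 1994.) Let $\mathcal E$ be continuous, adapted and increasing, and let $\tau'\le\tau$ be stopping times. Suppose $\mathbb E[\mathcal E_\tau-\mathcal E_\sigma\mid\mathcal F_\sigma]\le K_0$ for every stopping time $\sigma\in[\tau',\tau]$. Then $\mathbb E[e^{a(\mathcal E_\tau-\mathcal E_{\tau'})}\mid\mathcal F_{\tau'}]\le(1-aK_0)^{-1}$ for $0<a<1/K_0$.

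Events asserting that a rotation exists are analytic, and the rotation can be selected universally measurably. Since $B\ge1$, the hypothesis $B^2\le cd$ lets us assume that $d$ is large.

### B.1 Two Lemmas

**Lemma B.1.** *For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that the following holds when $B^2\le c_\varepsilon d$. Let $z,e$ be orthonormal, and let $k_y:\mathbb S\to\mathbb R^d$, $y\in\mathcal Y$, be Borel maps. Outside a set of $J$ of $\pi$-measure at most $e^{-c_\varepsilon d}$, every $a\in\mathbb R^{\mathcal Y}$ satisfies*
$$\Big\langle Je,\sum_ya_yk_y(Jz)\Big\rangle^2\le\varepsilon\Big\|\sum_ya_yk_y(Jz)\Big\|^2+\frac\varepsilon B\Big(\sum_y|a_y|\,\|k_y(Jz)\|\Big)^2 .$$

*Proof.* Put $\alpha=\sqrt\varepsilon/4$ and $E=\operatorname{span}(z,e,Jz)$. We treat the components of $Je$ in $E$ and $E^\perp$ separately.

For a fixed unit vector $x$, the variable $\langle Jx,x\rangle$ has the law of $1-2\sum_{i\le m}u_i^2$ with $u$ uniform on $\mathbb S$. Its mean lies in $[0,1/d]$. Apply (F1) for $x=z$, $e$ and $(z\pm e)/\sqrt2$, and polarize. Except with probability $8e^{-c\alpha^2d}$,
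$$|\langle Jz,z\rangle|,\ |\langle Je,e\rangle|,\ |\langle Jz,e\rangle|\le\alpha .$$
The Gram matrix of $(z,e,Jz)$ is then at least $I/2$. The inner products of $Je$ with these three vectors have absolute value at most $\alpha$, $\alpha$ and $0$. So the component of $Je$ in $E$ has norm at most $2\alpha$.

Now condition on $Jz$ alone. The range of $\Pi$ is the line through $z-Jz$ plus a uniform $(m-1)$-dimensional subspace of $\{z,Jz\}^\perp$. The conditional law of $J$ is therefore invariant under conjugation by orthogonal maps that fix $E$ pointwise. Hence the component of $Je$ in $E^\perp$ is a multiple, by a factor in $[0,1]$, of a vector $u$ uniform on the unit sphere of $E^\perp$.

Let $\mathcal K$ be the convex hull of $0$ and the vectors $\pm k_y(Jz)/\|k_y(Jz)\|$ with $k_y(Jz)\ne0$. This set is fixed by the conditioning. Define
$$\psi(u)=\max\{\langle u,x\rangle:x\in\mathcal K,\ \|x\|\le B^{-1/2}\}.$$
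This function is $B^{-1/2}$-Lipschitz. By (F1) and a union bound over the at most $2^{B+1}$ vertices, $\mathbb E\psi\le C\sqrt{B/d}$. That is at most $\alpha B^{-1/2}$ when $c_\varepsilon$ is small. So $\psi(u)\le2\alpha B^{-1/2}$ except with probability $2e^{-c\alpha^2d}$.

On both good events, scaling $x$ toward the origin gives
$$|\langle Je,x\rangle|\le4\alpha\max(\|x\|,B^{-1/2})\qquad\text{for all }x\in\mathcal K.$$
Apply this to $\sum_ya_yk_y(Jz)$ divided by $\sum_y|a_y|\|k_y(Jz)\|$, and square. The total failure probability is at most $e^{-c_\varepsilon d}$ for small $c_\varepsilon$. ∎

Below, $\omega$ is a standard Brownian motion in $\mathbb R^d$ with its usual filtration $(\mathcal F_t)$.

**Lemma B.2.** *Let $\sigma\le\tau$ be bounded stopping times. Let $x_y$, $y\in\mathcal Y$, be bounded continuous martingales on $[\sigma,\tau]$ with $dx_y=\langle w_y,d\omega\rangle$. Suppose that each is either identically zero or positive on $[\sigma,\tau)$. Then*
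$$\mathbb E\Big[\int_\sigma^\tau\Big(\sum_y\|w_y\|\Big)^2dt\ \Big|\ \mathcal F_\sigma\Big]\le4B\,\mathbb E\big[\|x(\tau)\|_1^2\mid\mathcal F_\sigma\big].$$

*Proof.* Discard the zero coordinates and put $\alpha=1+1/(2B)$. The Hessian of $\|x\|_\alpha^2$ is a positive semidefinite rank-one matrix plus $2(\alpha-1)\|x\|_\alpha^{2-\alpha}\operatorname{diag}(x_y^{\alpha-2})$. By Itô's formula and Cauchy–Schwarz, the drift of $\|x\|_\alpha^2$ is at least
$$(\alpha-1)\|x\|_\alpha^{2-\alpha}\sum_yx_y^{\alpha-2}\|w_y\|^2\ \ge\ (\alpha-1)\frac{\|x\|_\alpha^{2-\alpha}}{\sum_yx_y^{2-\alpha}}\Big(\sum_y\|w_y\|\Big)^2 .$$
Hölder's inequality gives
$$\sum_yx_y^{2-\alpha}\le|\mathcal Y|^{2(\alpha-1)/\alpha}\|x\|_\alpha^{2-\alpha}\le2\|x\|_\alpha^{2-\alpha}.$$
So the drift is at least $(\sum_y\|w_y\|)^2/(4B)$. Localize, take conditional expectations, and use $\|x\|_\alpha\le\|x\|_1$. ∎

### B.2 Proof of Theorem 3.1

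**Revealing the log.** Let $\mathsf H_t$ be the heat semigroup on $\mathbb S$. Choose $h$ so that its kernel at time $h$, relative to the uniform law, is at least $2^{-1/N}$ everywhere. Put $t_j=jh$. On the $j$-th *block* $[t_{j-1},t_j]$, run a spherical Brownian motion from a fixed starting point:
$$dZ_j=(I-Z_jZ_j^\top)\,d\omega-\tfrac{d-1}2Z_j\,dt .$$
Set $U_j=Z_j(t_j)$. These points are independent, and their joint law $\mathbb P'$ satisfies $\mathbb P'\ge\mathbb P_\Xi/2$. It therefore suffices to bound the failure probability by $2\gamma$ under $\mathbb P'$. All expectations in this proof refer to this construction.

Put $\eta=\gamma^3p^2/320$. For each $J$, define
$$\phi=\max(\mathbf 1\{R(J)\in A\},\eta),\qquad q_t=\mathbb E[\phi\mid\mathcal F_t].$$
We omit $J$ from the notation. The martingale $q$ is continuous and lies in $[\eta,1]$. Also $q_0\ge p/2$, because $R(J)$ and $R(I)$ have the same law under $\mathbb P_\Xi$.

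During block $j$, let
$$\rho_y(t)=\mathbb P'(f_j(JU_j)=y\mid\mathcal F_t)=\big(\mathsf H_{t_j-t}\mathbf 1_{\{f_j=y\}}\big)(JZ_j(t)).$$
The second equality holds because the semigroup commutes with $J$. Each $\rho_y$ is either identically zero or positive before $t_j$. Let $k_y$ be the spherical gradient of $\mathsf H_{t_j-t}\mathbf 1_{\{f_j=y\}}$. This map does not depend on $J$, and
$$d\rho_y=\langle v_y,d\omega\rangle,\qquad v_y=Jk_y(JZ_j(t))\perp Z_j(t),\qquad\sum_yv_y=0. \tag{1}$$

By independence of the blocks, $q_t=\sum_yg_y\rho_y(t)$ with $\mathcal F_{t_{j-1}}$-measurable coefficients $g_y\in[\eta,1]$. These may depend on $J$ in any way. Define
$$\ell_t=\frac1{q_t}\sum_yg_yv_y,\qquad\Lambda_t=\|\ell_t\|^2+\frac1{Bq_t^2}\min_{b\in\mathbb R}\Big(\sum_y|g_y-b|\,\|v_y\|\Big)^2,\qquad\mathcal E_t=\int_0^t\Lambda_{t'}\,dt' .$$
Then $dq=q\langle\ell,d\omega\rangle$. Fix $\theta=10^{-5}$.

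**Lemma B.3.** *For every $J$, $\ \mathbb E[\sqrt\phi\,e^{2\theta\mathcal E_{t_N}}]\le40$.*

*Proof.* Let $\tau_0=0$. Let $\tau_{k+1}$ be the first time after $\tau_k$ at which $q/q_{\tau_k}\in\{1/2,2\}$, or $t_N$ if there is none. By continuity, only finitely many of these *epochs* occur before $t_N$.

Consider one epoch, write $\tau=\tau_{k+1}$, and take a stopping time $\sigma\in[\tau_k,\tau]$. Divide $q$ and the $g_y$ by $q_{\tau_k}$. This leaves $\Lambda$ unchanged and gives $q\in[1/2,2]$ on the epoch. The Itô isometry yields
$$\mathbb E\Big[\int_\sigma^\tau\|\ell\|^2dt\ \Big|\ \mathcal F_\sigma\Big]\le4\,\mathbb E[(q_\tau-q_\sigma)^2\mid\mathcal F_\sigma]\le9 .$$

For each block $j$ that meets $[\sigma,\tau]$ in a nondegenerate interval $[\sigma^j,\tau^j]$, apply Lemma B.2 on that interval to
$$x_y(t)=|g_y-q_{\sigma^j}|\,\rho_y(t).$$
Whether the interval is nondegenerate is known at its left endpoint. If $\tau^j=t_j$, then $\rho(\tau^j)$ is a point mass, so $\|x(\tau^j)\|_1=|q_{\tau^j}-q_{\sigma^j}|$. Otherwise the epoch ends inside the block. This happens for at most one $j$, and then $\|x(\tau^j)\|_1\le q_{\tau^j}+q_{\sigma^j}\le4$.

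By the Itô isometry, the squared increments of $q$ have conditional expected sum at most $9/4$. Choosing $b=q_{\sigma^j}$ and using $q^{-2}\le4$, we obtain
$$\mathbb E[\mathcal E_\tau-\mathcal E_\sigma\mid\mathcal F_\sigma]\le9+\frac4B\cdot4B\Big(\frac94+16\Big)=301 .$$
Hence (F5) gives $\mathbb E[e^{2\theta(\mathcal E_{\tau_{k+1}}-\mathcal E_{\tau_k})}\mid\mathcal F_{\tau_k}]\le1.01$.

Put $Y_k=\sqrt{q_{\tau_k}}\,e^{2\theta\mathcal E_{\tau_k}}$ in the original scale, and let $\zeta=q_{\tau_{k+1}}/q_{\tau_k}$. This ratio is at most $2$ and has conditional mean $1$. If $\tau_{k+1}<t_N$, then $\zeta\in\{1/2,2\}$, so $\sqrt\zeta=\frac{\sqrt2}3(1+\zeta)$. On $\{\tau_k<t_N\}$ it follows that
$$\mathbb E[Y_{k+1}\mathbf 1\{\tau_{k+1}<t_N\}\mid\mathcal F_{\tau_k}]\le\Big(\frac{2\sqrt2}3+0.01\sqrt2\Big)Y_k\le0.96\,Y_k$$
and $\mathbb E[Y_{k+1}\mid\mathcal F_{\tau_k}]\le1.5\,Y_k$. Since $Y_0\le1$, summing over the index of the last epoch gives the bound $1.5\sum_{k\ge0}0.96^k<40$. ∎

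**Averaging over reflections.** Define
$$M_t=q_te^{\theta\mathcal E_t},\qquad S_t=\int M_t\,d\pi,\qquad V_t=\mathbb E\Big[\int\sqrt\phi\,e^{2\theta\mathcal E_{t_N}}d\pi\ \Big|\ \mathcal F_t\Big].$$
Then $S_0\ge p/2$, and $V$ is a continuous martingale with $V_0\le40$. Jensen's inequality and $\phi^2\le\sqrt\phi$ give $\int M_t^2\,d\pi\le V_t$.

By Lemma B.3 and $\|\ell\|^2\le\Lambda$, uniformly in $J$,
$$\mathbb E\int_0^{t_N}M^2\|\ell\|^2dt\le\frac{\mathbb Ee^{2\theta\mathcal E_{t_N}}}{2\theta}\le\frac{20}{\theta\sqrt\eta}.$$
So the stochastic Fubini theorem applies. Let $\mu_t$ be the probability measure with density $M_t/S_t$ relative to $\pi$, and let bars denote averages under $\mu_t$. Then $dS/S=\langle\bar\ell,d\omega\rangle+\theta\bar\Lambda\,dt$, and therefore
$$d(1/S)=\frac1S\Big[\big(\|\bar\ell\|^2-\theta\bar\Lambda\big)dt-\langle\bar\ell,d\omega\rangle\Big]. \tag{2}$$

Let $\tau_*$ be the first time at which $S_t\le\gamma p/2$ or $V_t\ge40/\gamma$, with $\tau_*=\infty$ if there is none. We claim that the drift in (2) is nonpositive for almost every $t<\tau_*\wedge t_N$.

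Fix such a time, in block $j$, and a sample path with $\bar\ell\ne0$. Put $z=Z_j(t)$ and $e=\bar\ell/\|\bar\ell\|$. These are orthonormal by (1), and they do not depend on $J$. Also by (1), $\ell=\sum_y(g_y-b)v_y/q$ for every $b$. Apply Lemma B.1 with $\varepsilon=\theta/2$ and $a_y=(g_y-b)/q$, where $b$ attains the minimum in $\Lambda$. We obtain
$$\langle e,\ell\rangle^2\le\tfrac\theta2\Lambda$$
for all $J$ outside a set $\mathcal B$ with $\pi(\mathcal B)\le e^{-c_\varepsilon d}$. On $\mathcal B$ we still have $\langle e,\ell\rangle^2\le\Lambda$. By Cauchy–Schwarz,
$$\mu_t(\mathcal B)\le\frac{\sqrt{V_t\,\pi(\mathcal B)}}{S_t}\le\frac{2\sqrt{40}}{\gamma^{3/2}p}\,e^{-c_\varepsilon d/2}\le\frac\theta2,$$
provided the constant $c$ in the theorem is small enough. A second use of Cauchy–Schwarz proves the claim:
$$\|\bar\ell\|^2=\Big(\int\langle e,\ell\rangle\,d\mu_t\Big)^2\le\Big(\frac\theta2+\mu_t(\mathcal B)\Big)\bar\Lambda\le\theta\bar\Lambda .$$

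**Completing the proof.** The stopped process $1/S_{t\wedge\tau_*}$ is a positive supermartingale that starts at or below $2/p$. It reaches $2/(\gamma p)$ with probability at most $\gamma$. Likewise $V$ reaches $40/\gamma$ with probability at most $\gamma$. So $\tau_*=\infty$ with probability at least $1-2\gamma$. On that event, Cauchy–Schwarz gives
$$\frac{\gamma^2p^2}4\le S_{t_N}^2\le V_{t_N}\int\phi^{3/2}d\pi\le\frac{40}\gamma\Big(\pi\{J:R(J)\in A\}+\eta\Big).$$
Thus $\pi\{J:R(J)\in A\}\ge\gamma^3p^2/160-\eta=\eta$. ∎

### B.3 Proof of Theorem 3.2

The points $\widetilde U_j=J(G_0)U_j$ are i.i.d. uniform and independent of $G_0$. The set $\mathcal G$ is determined by them. Apply Theorem 3.1 to these points with $\gamma/8$ in place of $\gamma$. Except with probability $\gamma/2$, the Gaussian measure of $\mathcal G$ is at least $e^{-CL}$.

Condition on such $\widetilde U$. The matrix $G_0$ is still standard Gaussian. By (F2), except with probability $\gamma/4$, some $G_1\in\mathcal G$ has $\|G_1-G_0\|_F\le C\sqrt L$. For part (b), use (F3) instead, which gives $C\gamma^{-1}\sqrt L$. By (F4), $s_{\min}(G_0)\ge\sqrt d/5$ except with probability $e^{-d/250}\le\gamma/4$.

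Write $\Pi_i=\Pi(G_i)$ and $O=J(G_1)J(G_0)$. Then $\det O=1$ and $R(O)\in A$. With $G_0^+$ the pseudoinverse, we have $(I-\Pi_1)\Pi_0=(I-\Pi_1)(G_0-G_1)G_0^+$. Since the two projections have equal rank,
$$\|O-I\|_F=2\|\Pi_1-\Pi_0\|_F=2\sqrt2\,\|(I-\Pi_1)\Pi_0\|_F\le\frac{2\sqrt2\,\|G_1-G_0\|_F}{s_{\min}(G_0)} .$$
Both parts follow. ∎

### B.4 Proof of Theorem 3.3

Put $a=2e^D/\gamma$ and $\epsilon(\Xi)=Q(dQ/dP>a\mid\Xi)$. By Markov's inequality, $\mathbb E\,\epsilon(\Xi)\le\gamma/2$. Take the size bound of Theorem 3.2(a) for $p=\gamma/(2a)$ and failure probability $\gamma/2$. It has the claimed order. Let $\mathcal R\subseteq\mathcal Y^N$ be the random set of tables reachable by attacks within that bound.

For every $A\subseteq\mathcal Y^N$,
$$Q(A\mid\Xi)\le\mathbb P_\Xi(\mathcal R\cap A\ne\emptyset)+\gamma/2+\epsilon(\Xi). \tag{3}$$
If $P(A\mid\Xi)\ge p$, this follows from Theorem 3.2(a). Otherwise it follows from $Q(A\mid\Xi)\le ap+\epsilon(\Xi)$, which holds because the $\Xi$-marginals agree.

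Fix $\Xi$ and form a finite network. Join a source to each table $y$ with capacity $Q(y\mid\Xi)$. Join $y$ to each set $\mathsf R\ni y$ with infinite capacity. Join $\mathsf R$ to a sink with capacity $\mathbb P_\Xi(\mathcal R=\mathsf R)$. By (3), every cut has capacity at least $1-\gamma/2-\epsilon(\Xi)$. A maximum flow therefore extends to a coupling of $\mathcal R$ with a table $Y\sim Q(\cdot\mid\Xi)$ in which $Y\in\mathcal R$ with at least that probability.

The attacker samples $Y$ given $(\Xi,\mathcal R)$. It realizes $Y$ if $Y\in\mathcal R$, and uses $O=I$ otherwise. Then $R(O)\ne Y$ with probability at most $\gamma$. ∎

### B.5 Proof of Proposition 3.4

(a) Take $N=1$ and $r=\mathbf 1\{U_1\ge t\}$, where $U_1$ is the first coordinate of the direction of $z$ and $t$ is chosen so that $\mathbb P(r=1)=p$. For $p\ge e^{-d}$, the standard lower bound on the measure of a spherical cap gives $t\ge c\sqrt{\log(1/p)/d}$. With probability $1/2$ the first coordinate is nonpositive, and then $\|O-I\|_F\ge t$ is necessary.

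For $p<e^{-d}$, use $r=\mathbf 1\{z_1\ge t\}$ with Gaussian tail probability $p$, so that $t\ge c\sqrt{\log(1/p)}$. With probability at least $3/8$ we have $z_1\le0$ and $\|z\|\le2\sqrt d$. Any successful attack then has size at least $t/(2\sqrt d)$.

(b) Take $r=\mathbf 1\{z_1>0\}$, $N=4d$ and the all-ones table. Forcing it requires all samples to lie in an open half-space through the origin. By Wendel's formula and Hoeffding's inequality, this has probability $\mathbb P(\mathrm{Bin}(4d-1,\frac12)\le d-1)\le e^{-d/2}$.

(c) Fix a small $t>0$. Let $r$ return the point nearest to $U$ in a $(t/10)$-net of $\mathbb S$, so that $B=O(d\log(1/t))$. Take $N=2$, and let $A$ require the two outputs to have inner product at least $t/2$. This holds whenever the two directions have inner product at least $t$. So its probability is at least $e^{-Ct^2d}\ge e^{-\varepsilon d}$ for small $t$ and large $d$. Rotations preserve inner products, so $R(O)\in A$ requires the two directions to have inner product at least $3t/10$. By (F1), this is exponentially unlikely. ∎

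### B.6 Proofs for Section 4

*Proof of Corollaries 4.1 and 4.2.* Let $Q$ be the law of $(\Xi,R(I))$ when the first $n$ samples of arm $i$ (all of them, if there are fewer) come from $Q_i$ and the rest from $P_i$. The $\Xi$-marginal is unchanged. The function $\psi(\lambda)=\log\mathbb E[e^{-\lambda r}\mid\xi]$ satisfies $\psi''\le1/4$. So each tilted sample has
$$\mathbb E_{Q_i}[dQ_i/dP_i\mid\xi]=e^{\psi(2\lambda)-2\psi(\lambda)}\le e^{\lambda^2/4}.$$
Hence $\mathbb E_Q[dQ/dP\mid\Xi]\le e^{Kn\lambda^2/4}\le e^L$ in both corollaries. Corollary 4.2 now follows from Theorem 3.3.

For Corollary 4.1, consider the event that every rival is pulled at most $n$ times. On i.i.d. data from $(Q_i)$, it has probability at least $1-\gamma/2$ by Markov's inequality and a union bound. It depends only on the coins, the target's scores and the first $n$ scores of each rival. So it has the same probability under $Q$. Theorem 3.3 with error $\gamma/2$ gives (a).

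For a deterministic algorithm this event is a set $A$ of tables. With probability at least $1-\gamma$ we have $Q(A\mid\Xi)\ge1/2$. Cauchy–Schwarz then gives $P(A\mid\Xi)\ge e^{-L}/4$, and Theorem 3.2(b) gives (b). ∎

*Proof of Proposition 4.3.* Draw $H$ from Haar measure on $SO(d)$. Put $\widetilde W_z=W_zH^\top$ and $\widetilde z_j=Hz_j$. The transformed model and log have the original scores and the original joint law, and they are independent of $H$. Attack them to obtain $O'$, and release
$$\widetilde W_zO'H=W_z(H^\top O'H).$$
On the true log this gives the same table and the same size as $O'$ does on the transformed log. Given the transformed model and $O'$, the matrix $O'H$ is Haar distributed. So the released model has the honest law. ∎
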